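\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{THEO}{Theorem}[section]
\newtheorem{ALGO}[THEO]{Algorithm}
\newtheorem{LEMM}[THEO]{Lemma}
\newtheorem{REMA}[THEO]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\glow}{g_{\mathrm{low}}}
\newcommand{\pf}{\noindent\textbf{Proof:} }

\begin{document}

{\Large\bf\noindent Rounding conic relaxations of equal deployment problems
without loss of genetic gain}

\medskip
\noindent Claude. Autonomous unpublished manuscript.

\medskip
\noindent{\bf Abstract:}
A breeder who forms a population of fixed size must choose $N$ genotypes with a
large genetic gain while keeping their group coancestry below a limit $\theta$.
For this equal deployment (ED) problem, Safarina, Moriguchi, Mullin and Yamashita
(2017) analyzed a randomized rounding of a semidefinite relaxation. Their lower
bound on the expected gain gives weight $2/\pi$ to the relaxation value, and their
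rounding controls neither the number of selected genotypes nor the coancestry.

In this paper, we analyze a rounding that selects exactly $N$ genotypes and whose
expected gain equals the relaxation value. With a doubly nonnegative relaxation, its
expected coancestry is less than $1.942\,\theta$ on every pedigree. This passes the
factor $2$ given by general techniques for convex quadratic constraints. The factor
is $7/4$ without inbreeding, and $3/2$ if, in addition, no candidate is an ancestor
of another.

We also treat the case in which the limit must be met exactly. If $\theta_0$ is the
least coancestry of a fractional selection and $s=2N(\theta-\theta_0)\ge6$, a
deterministic method finds a feasible solution for which the weight $2/\pi$ is
replaced by $1-6/s$. Unless $\mathrm P=\mathrm{NP}$, the order $1/s$ of this loss is
optimal.

\medskip
\noindent{\bf MSC classification:} 90C11 Mixed integer programming,
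90C22 Semidefinite programming, 90C59 Approximation methods and heuristics,
92D10 Genetics.

\section{Introduction}

Selection in a breeding population has to balance present gain against future
inbreeding. Meuwissen~\cite{Meu} expressed this balance by a quadratic constraint on
the contributions of the candidates. For continuous contributions, the resulting
problem can be solved by semidefinite programming (SDP)~\cite{PW} or by second-order
cone programming (SOCP)~\cite{YMS}. If $N$ out of $Z$ genotypes must contribute
equally, we obtain the equal deployment (ED) problem
\begin{equation}\label{eq:ED}
\begin{array}{lclcl}
OPT_{ED}&:=&\max&:&g^Tx\\
&&\mbox{subject to}&:&x^TAx\le2\theta,\quad e^Tx=1,\quad l\le x\le u,\\
&&&&x_1,\dots,x_Z\in\{0,1/N\}.
\end{array}
\end{equation}
Here $g$ contains the breeding values, $e$ is the all-ones vector, $A$ is the Wright
numerator matrix of the pedigree, and $x^TAx/2$ is the group coancestry. We call $x$
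a \emph{selection} if it satisfies all constraints of (\ref{eq:ED}) except possibly
the quadratic one.

Safarina et al.~\cite{SMMY} introduced conic relaxations of (\ref{eq:ED}). Using
results of Goemans and Williamson~\cite{GW} and Tseng~\cite{Tse}, they proved in
\cite[Lemma~3.2]{SMMY} that the expected objective value of hyperplane rounding lies
between
\begin{equation}\label{eq:old}
\frac2\pi\,OPT_{SDP}+\Bigl(1-\frac2\pi\Bigr)\glow
\qquad\mbox{and}\qquad
\alpha\,OPT_{SDP}+(1-\alpha)\,g_{\mathrm{high}},
\end{equation}
where $\alpha\approx0.878$ and $\glow,g_{\mathrm{high}}$ are trivial bounds on the
objective. The rounded vector need not be a selection, and its coancestry is not
estimated. They found the interval (\ref{eq:old}) to be wide on their data, and
proposed using the structure of the pedigree to obtain better bounds. Later work on
(\ref{eq:ED}), such as \cite{SMY}, developed mixed-integer solution methods.

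The closest approximation results that we know concern general nonnegative positive
semidefinite matrices. Klimm et al.~\cite{KPRS} obtained the ratio $(\sqrt5-1)/2$ for
packing under one such quadratic constraint. They bound the quadratic form and its
diagonal part separately, and then scale the fractional solution down. The equation
$e^Tx=1$ rules out this scaling. Their two bounds, combined with pipage
rounding~\cite{AS}, give instead a selection with the full expected gain and expected
coancestry at most $2\theta$. The same factor $2$ occurs for quadratic diseconomies
of scale~\cite{MS}. For the related problem of minimizing the social cost of a
congestion game with linear latencies, it is NP-hard to improve~\cite{PG}.

In this paper, we show that pedigrees allow a factor below $2$. Our main result,
Theorem~\ref{th:main}, replaces the interval (\ref{eq:old}) by an equality and
guarantees that the output is a selection. When nonnegativity constraints are added
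to the SDP, it bounds the expected coancestry by $\frac{367}{189}\theta$. No
assumption is made on the depth of the pedigree, the overlap of generations, or the
amount of inbreeding. Theorem~\ref{th:single} gives a single selection with gain at
least $OPT_{ED}$ and coancestry at most $1.95\,\theta$. For exactly feasible
solutions, Theorems~\ref{th:feas} and~\ref{th:hard} show that the best weight that can
replace $2/\pi$ in polynomial time is $1-\Theta(1/s)$, where $s$ measures the slack in
the coancestry constraint.

The rounding step itself is known. It is the pivotal step of Deville and
Till\'e~\cite{DT} (see also \cite{Sri,AS}), applied to the closest pair first as in the
local pivotal method of Grafstr\"om et al.~\cite{GLS}. The plan of combining a lifted
relaxation with strong negative correlation, in order to beat independent rounding,
was used for scheduling by Bansal et al.~\cite{BSS}. Our contribution is a pair of
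inequalities for pedigrees, together with an analysis that turns them into a saving in
coancestry.

Section~2 describes the relaxations, and Section~3 proves the inequalities for
pedigrees. Section~4 evaluates the randomized algorithm. Section~5 constructs feasible
solutions, Section~6 establishes limits on the guarantees, and Section~7 lists the
questions that remain.

\subsection{Notation}
We write $e_i$ for the $i$th unit vector, $\|\cdot\|$ for the Euclidean norm, and
$\|\cdot\|_W$ for the norm of the restriction to an index set $W$. Inequalities and the
positive part $(\cdot)_+$ are taken entrywise. The symbol $\succeq$ denotes the
semidefinite order, and $A\bullet X:=\sum_{i,j}A_{ij}X_{ij}$. As in \cite{SMMY}, we
regard the conic relaxations as solved exactly. An algorithm is called polynomial if
it solves these relaxations and does a polynomial amount of further work.

\section{Conic relaxations for equal deployment problems}

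We use the scaled variable $z=Nx$ and put $L:=2\theta N^2$. As in \cite{SMMY}, the bounds
$l$ and $u$ fix some coordinates of $z$ at $0$ or $1$ and leave the others \emph{free}.
An individual is a \emph{candidate} if it is not fixed at $0$. Let
\[
\Omega:=\{z\in[0,1]^Z:\ e^Tz=N,\ \mbox{the fixed coordinates have their prescribed values}\}.
\]
The selections are the vectors $\xi/N$ with $\xi\in\Omega$ integral. With
$g_{\min}:=\min_ig_i$, the constant in the lower bound of (\ref{eq:old}) is
\[
\glow=g_{\min}+\frac1N\sum_{i\ \mathrm{fixed\ at}\ 1}(g_i-g_{\min}),
\]
so $g^Tz/N\ge\glow$ on $\Omega$. We write $a_i:=A_{ii}\in[1,2]$, let $a$ be the largest
$a_i$ of a candidate, and define
\[
Q(z):=z^TAz,\qquad D(z):=\sum_ia_iz_i,\qquad S(z):=\sum_ia_iz_i^2,\qquad M:=Q+D-S.
\]
The function $M$ is multilinear and agrees with $Q$ on binary vectors.

The SOCP relaxation of \cite{SMMY} is
$OPT_{SOCP}:=\max\{g^Tz/N: z\in\Omega,\ Q(z)\le L\}$. After an affine change of
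variables, their SDP relaxation is
\begin{equation}\label{eq:SDP}
\begin{array}{lclcl}
OPT_{SDP}&:=&\max&:&g^Tz/N\\
&&\mbox{subject to}&:&A\bullet X\le L,\quad e^TXe=N^2,\quad z\in\Omega,\\
&&&&X_{ii}=z_i\ (i=1,\dots,Z),\quad X\succeq zz^T.
\end{array}
\end{equation}
Adding $X\ge0$ to (\ref{eq:SDP}) gives the doubly nonnegative (DNN) relaxation, with
value $OPT_{DNN}$. A feasible solution $\xi/N$ of (\ref{eq:ED}) yields the feasible pair
$(\xi,\xi\xi^T)$, and $X\succeq zz^T$ implies $Q(z)\le A\bullet X$. Hence
\[
OPT_{ED}\le OPT_{DNN}\le OPT_{SDP}\le OPT_{SOCP}.
\]

In Section~3 we will choose nonnegative vectors $b_1,\dots,b_Z$ with
$A_{ij}=b_i^Tb_j$. For a vector $\phi\ge0$ of the same dimension, put
\[
f(z):=\sum_iz_ib_i,\qquad V(z,\phi):=\sum_iz_i\|(b_i-\phi)_+\|^2 .
\]
Thus $Q(z)=\|f(z)\|^2$. The DNN relaxation implies the two constraints $D(z)\le L$ and
$Q(z)\le L$ used in \cite{KPRS}, and it strengthens the second one.

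\begin{LEMM}\label{le:DNN}
If $(z,X)$ is feasible for the DNN relaxation, then
\[
D(z)\le L\qquad\mbox{and}\qquad Q(z)+V(z,f(z))\le L .
\]
\end{LEMM}

\pf The first inequality follows from $A\ge0$, $X\ge0$ and $X_{ii}=z_i$. For the
second, fix a coordinate $w$, and let $\beta_i:=b_i(w)$ and $\ell:=\beta^Tz$. Write
$\beta=p+q$, where $p_i=(\beta_i-\ell)_+$ and $q_i=\min\{\beta_i,\ell\}$. Both vectors
are nonnegative, and $q_i=\ell$ whenever $p_i>0$. Using $X\ge0$ for the first two terms
and $X\succeq zz^T$ for the third, we obtain
\begin{align*}
\beta^TX\beta&=p^TXp+2p^TXq+q^TXq\\
&\ge\sum_iz_ip_i^2+2\ell\,p^Tz+(\ell-p^Tz)^2\ \ge\ \sum_iz_ip_i^2+\ell^2 .
\end{align*}
Summing over $w$ gives $A\bullet X\ge V(z,f(z))+Q(z)$. \qed

\section{Structure of the Wright numerator matrix}

We recall the standard description of $A$ by identity by descent~\cite{LW}. The
individuals are ordered so that each parent of an individual is either an earlier
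individual or unknown. The two parents may coincide. Individual $i$ carries a set $G_i$
of two \emph{genes}, one from each parent. A gene from an unknown parent is a
\emph{founder gene} and has a label of its own. Every other gene copies the label of one
of the two genes of the corresponding parent, chosen by an independent fair coin. If
$K_{vw}$ is the probability that genes $v$ and $w$ have the same label, then
\begin{equation}\label{eq:A}
A_{ij}=\frac12\sum_{v\in G_i}\sum_{w\in G_j}K_{vw}.
\end{equation}
In particular, $a_i-1$ is the inbreeding coefficient of $i$, that is, the probability
that its two genes have the same label.

We use the classical factorization by Mendelian sampling terms~\cite{Hen}, written for
genes. Let $P_{vw}=1/2$ if $w$ is one of the two genes that $v$ may copy, and
$P_{vw}=0$ otherwise. Then $P$ is nilpotent, and
$T:=(I-P)^{-1}=I+P+P^2+\cdots$ is nonnegative. Give the labels independent standard
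normal values, and let $Y_w$ be the value carried by gene $w$. The covariance matrix
of $Y$ is $K$. Each difference $Y_w-(PY)_w$ has conditional mean zero given the values
of the earlier genes, so these differences are uncorrelated. If $d_w$ denotes their
variances, then
\begin{equation}\label{eq:K}
K=T\,\mathrm{Diag}(d)\,T^T .
\end{equation}
Here $d_w=1$ for a founder gene, and $d_w=1-a_p/2$ for a gene received from a known
parent $p$. From now on we take
\[
t_i(w):=\sum_{v\in G_i}T_{vw},\qquad b_i(w):=\sqrt{d_w/2}\;t_i(w).
\]
By (\ref{eq:A}) and (\ref{eq:K}), we have $b_i\ge0$ and $A_{ij}=b_i^Tb_j$. The vector
$b_i$ is supported on the genes of $i$ and of its ancestors. The Mendelian sampling
variance of $i$ is $m_i:=\|b_i\|_{G_i}^2=\frac12\sum_{w\in G_i}d_w$, and we set
\[
\delta:=\min\{m_i/a_i:\ i\mbox{ is a candidate}\}\le1 .
\]
A pedigree without inbreeding has $\delta\ge1/2$.

Under inbreeding, $\delta$ can be arbitrarily small, so $G_i$ may carry almost none of
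the norm of $b_i$. We therefore enlarge $G_i$. For $0<r<1$, let
\[
k_i(w):=\sum_{v\in G_i}K_{wv},\qquad W_i(r):=\{w:\ k_i(w)>(1-r)a_i\}.
\]
The next two lemmas show that $W_i(r)$ carries at least a fraction $r$ of
$\|b_i\|^2=a_i$, and that two such sets meet only for close relatives.

\begin{LEMM}\label{le:weight}
For every individual $i$ and every $0<r<1$, we have $\|b_i\|_{W_i(r)}^2\ge ra_i$.
\end{LEMM}

\pf By (\ref{eq:K}), $((I-P)k_i)(w)=d_wt_i(w)$. Let
$\psi(w):=(k_i(w)-(1-r)a_i)_+$. If $w\notin W_i(r)$, then $\psi(w)=0$, so
$((I-P)\psi)(w)\le0$. Since $P$ is nonnegative with row sums at most one, we also have
$(P\psi)(w)\ge(Pk_i)(w)-(1-r)a_i$. For $w\in W_i(r)$, this gives
$((I-P)\psi)(w)\le d_wt_i(w)$.

Both genes $v\in G_i$ satisfy $k_i(v)=a_i$, hence $\psi(v)=ra_i$. Averaging the identity
$\psi=T(I-P)\psi$ over these two genes, we obtain
\[
ra_i=\frac12\sum_wt_i(w)\,((I-P)\psi)(w)
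\le\frac12\sum_{w\in W_i(r)}d_wt_i(w)^2=\|b_i\|_{W_i(r)}^2 .
\]
\qed

We measure the relationship of two individuals by
\[
\sigma_{ij}:=\frac{2A_{ij}}{a_i+a_j}\in[0,1].
\]

\begin{LEMM}\label{le:sep}
If $i\ne j$, $0<r<1/3$ and $\sigma_{ij}\le(1-3r)/2$, then
$W_i(r)\cap W_j(r)=\emptyset$.
\end{LEMM}

\pf Suppose that $w$ lies in both sets. Let $n_i\in\{0,1,2\}$ be the number of genes of
$i$ with the same label as $w$. Let $c_i$ be $2$ if the two genes of $i$ have the same
label, and $1$ otherwise. Define $n_j$ and $c_j$ likewise. Then $\E[n_i]=k_i(w)$,
$\E[c_i]=a_i$ and $c_i\ge\max\{1,n_i\}$. We claim that
\[
n_in_j\ge\frac32(n_i+n_j)-c_i-c_j .
\]
If $n_j=0$, the right side is at most $n_i/2-1\le0$, and the case $n_i=0$ is symmetric.
If $n_i,n_j\ge1$, the right side is at most $(n_i+n_j)/2\le n_in_j$. This proves the
claim.

By (\ref{eq:A}), $2A_{ij}$ is the expected number of pairs in $G_i\times G_j$ with equal
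labels, and there are at least $n_in_j$ such pairs. Therefore
\[
2A_{ij}\ge\frac32\bigl(k_i(w)+k_j(w)\bigr)-a_i-a_j>\frac{1-3r}{2}(a_i+a_j),
\]
which contradicts the assumption on $\sigma_{ij}$. \qed

\section{Theoretical evaluation of a randomized rounding algorithm}

A coordinate is \emph{fractional} if it lies strictly between $0$ and $1$. Since $N$ is
an integer, a point of $\Omega$ cannot have exactly one fractional coordinate.

\begin{ALGO}\label{al:round}
Pivotal rounding of $z\in\Omega$, closest relatives first
\begin{description}
\item[Step 1:] Set $y:=z$.
\item[Step 2:] If $y$ is integral, output $\xi:=y$ and stop. Otherwise, choose
fractional coordinates $i\ne j$ of $y$ with the largest $\sigma_{ij}$.
\item[Step 3:] Let $\varepsilon_+:=\min\{1-y_i,y_j\}$ and
$\varepsilon_-:=\min\{y_i,1-y_j\}$. Put $\varepsilon:=\varepsilon_+$ with probability
$\varepsilon_-/(\varepsilon_++\varepsilon_-)$, and $\varepsilon:=-\varepsilon_-$
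otherwise.
\item[Step 4:] Set $y:=y+\varepsilon(e_i-e_j)$ and return to Step 2.
\end{description}
\end{ALGO}

The iterates stay in $\Omega$ and form a martingale. Each iteration makes at least one
more coordinate integral, so there are at most $Z$ iterations. Hence $\xi/N$ is a
selection and $\E[\xi]=z$.

For $0\le\rho\le1$, let $y^\rho$ be the first iterate, possibly $z$ itself, in which all
pairs of distinct fractional coordinates satisfy $\sigma_{ij}\le\rho$. Optional stopping
gives $\E[y^\rho]=z$. These intermediate points determine the expected coancestry
exactly.

\begin{LEMM}\label{le:id}
The output of Algorithm~\ref{al:round} satisfies
\[
\E[Q(\xi)]=Q(z)+D(z)-\int_0^1\E[S(y^\rho)]\,d\rho\ \le\ M(z).
\]
\end{LEMM}

\pf Consider an iteration with pair $(i,j)$, and condition on the past. As
$\varepsilon$ has mean zero, the expected changes of $M$ and $S$ are
$-2A_{ij}\E[\varepsilon^2]$ and $(a_i+a_j)\E[\varepsilon^2]$. The first is nonpositive,
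so $\E[Q(\xi)]=\E[M(\xi)]\le M(z)$.

Let $\sigma^{(h)}$ be the value of $\sigma_{ij}$ in iteration $h$, and let $\Delta_h$ be
the change of $S$ in that iteration. Both are set to zero after termination. The two
expected changes above give
\[
M(z)-\E[M(\xi)]=\sum_h\E[\sigma^{(h)}\Delta_h]
=\int_0^1\E\Bigl[\sum_{h:\,\sigma^{(h)}>\rho}\Delta_h\Bigr]d\rho .
\]
The set of fractional coordinates only shrinks, so $\sigma^{(h)}$ is nonincreasing in
$h$. The inner sum therefore equals $S(y^\rho)-S(z)$. Substituting $M=Q+D-S$ completes
the proof. \qed

The bound $M(z)\le Q(z)+D(z)\le2L$ is the factor $2$ mentioned in the introduction. To
improve it, we show that the integral in Lemma~\ref{le:id} and the term $V$ in
Lemma~\ref{le:DNN} cannot both be small when $Q(z)$ and $D(z)$ are close to $L$.

\begin{LEMM}\label{le:key}
For every $z\in\Omega$ and every vector $\phi\ge f(z)$, the output of
Algorithm~\ref{al:round} satisfies
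\[
\E[Q(\xi)]\le\frac{28}{27}\bigl(\|\phi\|^2+V(z,\phi)\bigr)+\frac{19}{21}D(z).
\]
\end{LEMM}

\pf Write $D=D(z)$, $V=V(z,\phi)$ and $\nu_i:=\|(b_i-\phi)_+\|$. Fix $0<r<1/3$, put
$\rho=(1-3r)/2$, and define the deterministic numbers
\[
\lambda_i:=\frac23\sqrt r\,\bigl(\sqrt{ra_i}-\nu_i\bigr)_+ .
\]
Since $0\le b_i\le\phi+(b_i-\phi)_+$, Lemma~\ref{le:weight} gives
$\sqrt{ra_i}\le\|\phi\|_{W_i(r)}+\nu_i$. Thus
$\lambda_i^2\le\frac49r\|\phi\|_{W_i(r)}^2$.

Let $J$ be the random set of fractional coordinates of $y^\rho$. By
Lemma~\ref{le:sep}, the sets $W_i(r)$ with $i\in J$ are pairwise disjoint. For every
outcome, therefore,
\begin{equation}\label{eq:pack}
\sum_{i\in J}\lambda_i^2\le\frac49r\|\phi\|^2 .
\end{equation}
For $i\in J$, we have $a_i(y_i^\rho)^2\ge2\sqrt{a_i}\lambda_iy_i^\rho-\lambda_i^2$. For
$i\notin J$, the same inequality holds without the term $-\lambda_i^2$, because
$y_i^\rho\in\{0,1\}$ and $2\lambda_i\le\sqrt{a_i}$. We sum over $i$ and use
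(\ref{eq:pack}), $\E[y^\rho]=z$ and the Cauchy--Schwarz inequality
$\sum_iz_i\sqrt{a_i}\nu_i\le\sqrt{DV}$. This yields
\[
\E[S(y^\rho)]\ge2\sum_iz_i\sqrt{a_i}\lambda_i-\frac49r\|\phi\|^2
\ge\frac43rD-\frac43\sqrt{rDV}-\frac49r\|\phi\|^2 .
\]
Since $S\ge0$, we may discard the range $\rho\ge1/2$ and obtain
\begin{align*}
\int_0^1\E[S(y^\rho)]\,d\rho
&\ge\frac32\int_0^{1/3}\Bigl(\frac43rD-\frac43\sqrt{rDV}-\frac49r\|\phi\|^2\Bigr)dr\\
&=\frac D9-\frac{4}{9\sqrt3}\sqrt{DV}-\frac{\|\phi\|^2}{27}.
\end{align*}
Now Lemma~\ref{le:id} and $Q(z)\le\|\phi\|^2$ give
\[
\E[Q(\xi)]\le\frac{28}{27}\|\phi\|^2+\frac89D+\frac{4}{9\sqrt3}\sqrt{DV}.
\]
By the arithmetic--geometric mean inequality, the last term is at most
$\frac{28}{27}V+\frac1{63}D$. Finally, $\frac89+\frac1{63}=\frac{19}{21}$. \qed

We can now prove the main result. It requires only that the relaxation in question be
feasible.

\begin{THEO}\label{th:main}
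Let $(z,X)$ be an optimal solution of the SDP or DNN relaxation. Apply
Algorithm~\ref{al:round} to $z$, and put $\tilde x:=\xi/N$. Then $\tilde x$ is always a
selection, and the following statements hold.
\begin{enumerate}
\item[(i)] For the SDP relaxation, $\E[g^T\tilde x]=OPT_{SDP}$ and
$\E[\tilde x^TA\tilde x]\le2\theta+a/N$.
\item[(ii)] For the DNN relaxation and every pedigree,
\[
\E[g^T\tilde x]=OPT_{DNN}\ge OPT_{ED},\qquad
\E[\tilde x^TA\tilde x]\le\min\Bigl\{\frac{367}{189},\ 2-\frac\delta2\Bigr\}\cdot2\theta .
\]
\item[(iii)] For the DNN relaxation, if no candidate is an ancestor of another
candidate, then $\E[\tilde x^TA\tilde x]\le(2-\delta)\cdot2\theta$.
\end{enumerate}
Here $367/189<1.942$. Without inbreeding, the factors in (ii) and (iii) are at most
$7/4$ and $3/2$, respectively.
\end{THEO}

\pf The statements on the gain follow from $\E[\xi]=z$. Write $f=f(z)$, $Q=Q(z)$,
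$D=D(z)$ and $V=V(z,f)$.

[(i)] Lemma~\ref{le:id} gives $\E[Q(\xi)]\le Q+D\le L+aN$. We divide by $N^2$.

[(ii)] Lemma~\ref{le:key} with $\phi=f$ and Lemma~\ref{le:DNN} give
\[
\E[Q(\xi)]\le\Bigl(\frac{28}{27}+\frac{19}{21}\Bigr)L=\frac{367}{189}L .
\]
For the other bound, put $\nu_i:=\|(b_i-f)_+\|$ and
$\lambda_i:=\frac12\sqrt\delta\,\|f\|_{G_i}$. The sets $G_i$ are disjoint, so
$\sum_i\lambda_i^2\le\delta Q/4$. Every candidate satisfies
$\|f\|_{G_i}\ge\|b_i\|_{G_i}-\nu_i\ge\sqrt{\delta a_i}-\nu_i$. Hence
\[
S(z)\ge\sum_i\bigl(2\sqrt{a_i}\lambda_iz_i-\lambda_i^2\bigr)
\ge\delta D-\sqrt{\delta DV}-\frac\delta4Q
\ge\frac{3\delta}4D-V-\frac\delta4Q .
\]
By Lemmas~\ref{le:id} and~\ref{le:DNN},
\[
\E[Q(\xi)]\le M(z)\le\Bigl(1+\frac\delta4\Bigr)(Q+V)+\Bigl(1-\frac{3\delta}4\Bigr)D
\le\Bigl(2-\frac\delta2\Bigr)L .
\]

[(iii)] The matrix $C:=X-zz^T$ is positive semidefinite, and its rows for
non-candidates vanish. Thus $A\bullet C$ is the sum over all genes $w$ of the
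nonnegative terms $\sum_{i,j}b_i(w)C_{ij}b_j(w)$. If $i$ is a candidate and $w\in G_i$,
then $b_j(w)=0$ for every other candidate $j$. Keeping only these genes, we obtain
$L-Q\ge A\bullet C\ge\sum_im_iz_i(1-z_i)$. Consequently,
\[
\E[Q(\xi)]\le M(z)=Q+\sum_ia_iz_i(1-z_i)\le L+(1-\delta)D\le(2-\delta)L .
\]
\qed

Two bounds in expectation do not by themselves provide one selection that meets both.
We obtain such a selection by moving $z$ slightly toward larger gain before rounding.

\begin{THEO}\label{th:single}
There is a randomized algorithm with polynomial expected running time that, for every
feasible ED problem, returns a selection $x$ with
\[
g^Tx\ge OPT_{ED}\qquad\mbox{and}\qquad x^TAx\le1.95\cdot2\theta .
\]
\end{THEO}

\pf Put $c:=367/189$, $\eta:=10^{-3}$ and $R:=4/\eta^2$. Since $c(1+\eta)^3<1.95$, there
is an absolute constant $N_0$ such that
\begin{equation}\label{eq:N0}
c(1+\eta)^3\bigl(1+2R/\sqrt N\bigr)^2\le1.95\qquad\mbox{for }N\ge N_0 .
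\end{equation}
For $N<N_0$, we solve (\ref{eq:ED}) by enumeration. Otherwise, let $(z,X)$ be optimal for
the DNN relaxation, and note that $L\ge D(z)\ge N$.

Order the free indices by nonincreasing $g_i$. Repeatedly transfer mass from the last
positive free coordinate to the first free coordinate below $1$, staying in $\Omega$, as
long as the receiver precedes the donor. Stop when a total mass $R$ has been moved or no
such pair exists. Call the result $z'$. Then $z'\le z+h$ for some $h\ge0$ with
$e^Th\le R$.

Let $H$ be the largest difference between two breeding values of fractional coordinates
of $z'$, with $H=0$ if $z'$ is integral. If less than $R$ was moved, then $z'$ has at
most one fractional coordinate and hence is integral. Otherwise, every fractional
coordinate of $z'$ lies weakly between the receiver and the donor of every transfer. In
both cases,
\[
g^Tz'\ge g^Tz+RH .
\]
If $H=0$, put $z'':=z'$. If $H>0$, let $\mu$ be the mean of the $g_i$ with weights
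$z_i'(1-z_i')$, and put
\[
\zeta^2:=\sum_iz_i'(1-z_i')(g_i-\mu)^2>0,\qquad
z_i'':=z_i'+\eta\,z_i'(1-z_i')\frac{g_i-\mu}{H}.
\]
As $|g_i-\mu|\le H$ on the fractional coordinates, we have $z''\in\Omega$,
$z''\le(1+\eta)z'$ and $z_i''(1-z_i'')\le2z_i'(1-z_i')$. Let $\xi$ be the output of
Algorithm~\ref{al:round} on $z''$.

We first consider the gain. If $H=0$, the rounding does not change it, so
$g^T\xi\ge g^Tz$. If $H>0$, then
\[
\E[g^T\xi]-g^Tz\ge RH+\eta\zeta^2/H\ge2\zeta\sqrt{R\eta}.
\]
Martingale increments are orthogonal, and
$(g_i-g_j)^2\le2(g_i-\mu)^2+2(g_j-\mu)^2$. Summing over the iterations gives
\[
\mathrm{Var}(g^T\xi)\le2\sum_i(g_i-\mu)^2\,\mathrm{Var}(\xi_i)\le4\zeta^2 .
\]
By Chebyshev's inequality, $g^T\xi<g^Tz$ has probability at most $1/(R\eta)=\eta/4$.

For the coancestry, take $\phi:=(1+\eta)f(z+h)$. It dominates both $f(z'')$ and $f(z)$.
From $\|b_i\|^2\le2$ and Lemma~\ref{le:DNN},
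\begin{align*}
\|\phi\|^2+V(z'',\phi)
&\le(1+\eta)^2\bigl[(\|f(z)\|+\sqrt2R)^2+V(z,f(z))+2R\bigr]\\
&\le(1+\eta)^2(\sqrt L+2R)^2 .
\end{align*}
The same bound holds for $D(z'')\le(1+\eta)(L+2R)$. Lemma~\ref{le:key} thus gives
$\E[Q(\xi)]\le c(1+\eta)^2(\sqrt L+2R)^2$. By (\ref{eq:N0}) and Markov's inequality,
$Q(\xi)\le1.95L$ has probability at least $\eta/(1+\eta)\ge\eta/2$.

The two conditions $g^T\xi\ge g^Tz$ and $Q(\xi)\le1.95L$ therefore hold together with
probability at least $\eta/4$. We repeat the rounding until they do. \qed

The constant $N_0$ is very large, so Theorem~\ref{th:single} is a complexity statement.
Theorem~\ref{th:main} involves no enumeration and holds for every $N$.

\section{A deterministic method for feasible solutions}

We now require the coancestry limit to be met exactly. The method leaves some room in
the quadratic constraint and then applies pipage rounding~\cite{AS} in the order of the
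breeding values.

\begin{LEMM}\label{le:det}
From any $z\in\Omega$, one can compute deterministically in polynomial time an integral
$\xi\in\Omega$ with $g^T\xi\ge g^Tz$ and $\sqrt{Q(\xi)}\le\sqrt{M(z)}+\sqrt a$.
\end{LEMM}

\pf Number the free indices $1,\dots,n$ so that $g_1\ge\dots\ge g_n$. While the current
point is not integral, take its first two fractional coordinates $i$ and $j$. The
function $M$ is concave in the direction $e_i-e_j$, because $A_{ij}\ge0$. We can
therefore move to an endpoint of the corresponding segment in $\Omega$ without
increasing $M$. This ends at an integral $\xi^0$ with $Q(\xi^0)\le M(z)$.

Let $Z_k:=z_1+\dots+z_k$. The sum of the first $k$ coordinates does not change as long
as two of them are fractional. At the first time when at most one is fractional,
$\lfloor Z_k\rfloor$ of them equal $1$, and these never change again. Hence
$\xi_1^0+\dots+\xi_k^0\ge\lfloor Z_k\rfloor$.

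Let $p$ be the first free index with $\xi_p^0=0$, and $q$ the last with $\xi_q^0=1$. If
both exist and $p<q$, put $\xi:=\xi^0+e_p-e_q$. The $k$th partial sum of $\xi$ is then
$k$ for $k<p$, at least $\lfloor Z_k\rfloor+1$ for $p\le k<q$, and $Z_n$ for $k\ge q$.
Otherwise put $\xi:=\xi^0$, whose $k$th partial sum is $\min\{k,Z_n\}$. In all cases the
$k$th partial sum is at least $Z_k$, with equality for $k=n$. Summation by parts gives
$g^T\xi\ge g^Tz$. If an exchange was made, then $0\le f(\xi)\le f(\xi^0)+b_p$, and the
triangle inequality gives the bound on $Q(\xi)$. \qed

Let $L_0:=\min\{Q(z):z\in\Omega\}$, which is the value of a convex quadratic program.
Then $\theta_0:=L_0/(2N^2)$ is the least coancestry of a fractional selection. We define
the \emph{slack} of the problem by
\[
s:=2N(\theta-\theta_0)=(L-L_0)/N .
\]

\begin{THEO}\label{th:feas}
Suppose that $s>0$ and $\tau:=(a+2\sqrt{2a\theta})/s\le1$. Then a deterministic
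polynomial algorithm finds a feasible solution $x$ of (\ref{eq:ED}) with
\[
g^Tx\ge(1-\tau)\,OPT_{SOCP}+\tau\glow\ge(1-\tau)\,OPT_{SDP}+\tau\glow .
\]
For every problem with $s\ge6$, the same conclusion holds with $6/s$ in place of $\tau$.
\end{THEO}

\pf Let $z^*$ solve the SOCP relaxation, let $z^0$ attain $L_0$, and put
$z:=(1-\tau)z^*+\tau z^0$. Then $g^Tz/N\ge(1-\tau)OPT_{SOCP}+\tau\glow$. By convexity,
\[
Q(z)\le L-\tau(L-L_0)=L-aN-2\sqrt{aL}.
\]
Hence $0\le M(z)\le L-2\sqrt{aL}$, which implies $\sqrt{M(z)}\le\sqrt L-\sqrt a$.
Lemma~\ref{le:det} gives $\xi$ with $Q(\xi)\le L$ and $g^T\xi\ge g^Tz$, and we take
$x=\xi/N$.

If $\theta\le1$, then $\tau\le6/s$ because $a\le2$. If $\theta>1$, the quadratic
constraint is redundant because $A_{ij}\le2$, and sorting $g$ gives a selection of value
$OPT_{SOCP}$. \qed

For a fixed margin $\theta-\theta_0>0$, the weight $2/\pi$ in (\ref{eq:old}) is thus
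replaced by $1-O(1/N)$, and all constraints are satisfied.

\section{Limits of the guarantees}

The first two remarks show that both the constraint $X\ge0$ and the pedigree structure
are needed in Theorem~\ref{th:main}(ii).

\begin{REMA}
The coefficient of $a/N$ in Theorem~\ref{th:main}(i) cannot be reduced by any rounding
to selections. Feasibility of the SDP relaxation does not imply that some selection has
coancestry within a constant factor of $\theta$.
\end{REMA}

Take as candidates $n\ge N$ unrelated pairs of full sibs. The two parents of each pair
are unrelated, and each results from $t$ generations of selfing. Then $a=1$, and sibs
have $A_{ij}=1-2^{-t-1}$. Give every candidate the value $z_i=p:=N/(2n)$. Let $X-zz^T$
be block diagonal, with the block
$p(1-p)\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ for each pair. This is
feasible for (\ref{eq:SDP}) with $L=N^2/n+2^{-t-1}N$, so $L/N$ can be arbitrarily small.
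Every integral $\xi\in\Omega$, however, has $Q(\xi)\ge N$.

\begin{REMA}
For general nonnegative positive semidefinite matrices, Algorithm~\ref{al:round} has no
factor below $2$.
\end{REMA}

Take $N$ groups of $N$ indices and $g=0$. Let $A_{ii}=1$. For $i\ne j$, let $A_{ij}$ be
$0$ within a group and $1/N$ between groups. The eigenvalues of $A$ are $0$, $1$ and $N$.
Each group is a feasible solution for $L=N$, and averaging these solutions gives an
optimal DNN solution with $z=e/N$. Here $Q(z)=D(z)=N$. Moreover, $S(y^\rho)=S(z)=1$ for
$\rho\ge1/N$, and always $S(y^\rho)\le N$. Lemma~\ref{le:id} gives
$\E[Q(\xi)]\ge2N-2$.

\medskip
We next turn to limits for all polynomial algorithms. An instance of maximum
three-dimensional matching is a family of triples, each with one element from each of
three disjoint sets. The task is to find a largest subfamily of pairwise disjoint
triples. Chleb\'{\i}k and Chleb\'{\i}kov\'a~\cite{CC} proved that approximating this
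problem within the factor $95/94$ is NP-hard.

\begin{THEO}\label{th:hard}
Unless $\mathrm P=\mathrm{NP}$, neither of the following tasks has a deterministic
polynomial-time algorithm. This holds even for pedigrees without inbreeding in which no
candidate is an ancestor of another.
\begin{enumerate}
\item[(i)] Given a feasible ED problem, find a selection with
$x^TAx\le1.001\cdot2\theta$.
\item[(ii)] For any fixed $s_0\ge6$ and $\gamma:=10^{-4}/s_0$: given an ED problem with
$s\ge s_0$, find a feasible solution with $g^Tx\ge(1-\gamma)OPT_{ED}+\gamma\glow$.
\end{enumerate}
\end{THEO}

\pf Let $U_1,\dots,U_n$ be the triples, and let $N^*$ be the size of a largest matching.
Create an individual with unknown parents for each element. For each triple $U_i$,
create a candidate $i$ with two parents of its own. Three of its four grandparents are
the elements of $U_i$, and the fourth is specified below. All ancestors of these
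candidates are fixed at $0$.

We run the supposed algorithm for each $N\le n$, within its time bound. From each output
we obtain a matching by deleting one triple of every intersecting pair. It suffices to
show that at least $0.992N^*>\frac{94}{95}N^*$ triples remain when $N=N^*$.

[(i)] Leave the fourth grandparent unknown, and take $L=N$ and $g=0$. The candidates
have $A_{ii}=1$ and $A_{ij}=|U_i\cap U_j|/16$ for $i\ne j$. For $N=N^*$, the problem is
feasible. A selection with $q$ intersecting pairs has $Q(\xi)\ge N+q/8$. The output
therefore has $q\le0.008N$, as required.

[(ii)] We may assume $N^*\ge16s_0+1$, since otherwise enumeration finds a largest
matching. For $N\ge16s_0+1$, choose an integer $t\ge0$ such that $\kappa:=4^{-t-2}$
satisfies
\[
s_0\le\kappa(N-1)<4s_0 .
\]
Add one common ancestor with unknown parents. The fourth grandparent of each candidate
descends from it through a separate line of $t$ generations, in which all other parents
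are unknown. For $t=0$, this grandparent is the common ancestor itself. Now the
candidates have $A_{ii}=1$ and $A_{ij}=\kappa+|U_i\cap U_j|/16$ for $i\ne j$.

Add $N$ further candidates with unknown parents and no offspring. Give breeding value
$1$ to the candidates that represent triples, and $0$ to all other individuals. Put
$L:=N+\kappa N(N-1)$. The added candidates show that $L_0\le N$, so $s\ge s_0$. Also
$\glow=0$, and $OPT_{ED}=1$ for $N=N^*$.

For $N=N^*$, the output thus contains $N'\ge(1-\gamma)N$ triples. If $q$ pairs of them
intersect, feasibility gives $N+\kappa N'(N'-1)+q/8\le L$. Hence
\[
q\le8\kappa(N-N')(N+N'-1)\le16\kappa(N-1)(N-N')\le64s_0\gamma N .
\]
At least $(1-65s_0\gamma)N>0.992N$ triples remain. \qed

\section{Conclusion and Future Directions}

We have shown that the SDP and DNN relaxations of the ED problem can be rounded to
exactly $N$ genotypes with no loss of expected gain. For the DNN relaxation, the expected
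coancestry is within a factor $1.942$ of its limit on every pedigree. If the limit must
be met exactly and the slack is $s\ge6$, the best relative loss of gain in polynomial
time has order $1/s$, unless $\mathrm P=\mathrm{NP}$.

The best coancestry factor remains open. Our bounds leave the range from $1.001$ to
$1.942$, and we do not claim that $367/189$, $7/4$ or $3/2$ is sharp. A stronger form of
Lemma~\ref{le:sep} would directly improve the first of these constants. It would also be
useful to test Algorithm~\ref{al:round} on breeding data, in particular as a source of
starting points for the steepest-ascent method of \cite{SMMY}.

\end{document}
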